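# Proximal-like contraction methods for matrix approximation problems: worst-case examples and exact sublinear rates

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Liao and Wang compared the proximal alternating directions method and its extended version on nearest correlation matrix problems with off-diagonal entries confined to $[-0.1,0.1]$. We show that neither method has a linear rate on this whole family, although the problems are strongly convex and strictly feasible. Given $d\ge1$, an order $n\ge 48d-12$, and finitely many choices of parameters and starting points, we construct one data matrix in the range of those experiments that is slow for all of them. The multiplier error, the matrix error and the smallest residual have the exact orders $k^{-\theta}$, $k^{-1/2-\theta}$ and $k^{-1-\theta}$, where $\theta=1/(2^{d+1}-2)$. Whenever a multiplier exists, the last two quantities are $O(k^{-1/2})$ and $O(k^{-1})$, so $1/2$ and $1$ are the best exponents valid for all orders. For arbitrary boxes of order $n\ge4$ with a multiplier, the best exponent for the distance to the solution set, uniform over bounded sets of starting points, lies between $1/(2^n-2)$ and $1/(2^{n-2}-2)$.

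**Keywords** Contraction methods · Alternating directions method · Matrix approximation · Lower bounds

## 1 Introduction

Let $S^n$ be the space of symmetric $n\times n$ matrices with the Frobenius norm, $S^n_+$ be the positive semidefinite cone, and $\mathcal B=\{H\in S^n\mid H_L\le H\le H_U\}$ be an element-wise box. For $C\in S^n$, the matrix approximation problem is to find the minimizer $X^*$ of

$$\min\Big\{\tfrac12\|X-C\|^2\ \Big|\ X\in S^n_+\cap\mathcal B\Big\}.\tag{1.1}$$

In [9, Sect. 2], it is treated as a monotone variational inequality in $u=(X,Y,Z)$, where $X\in S^n_+$, $Y\in\mathcal B$, and $Z$ is the multiplier of $X=Y$. We denote the solution set of this variational inequality by $\Omega^*$. For $\beta>0$ and $r,s\ge0$, the predictor $\tilde u^k$ is

$$\tilde X^k=P_{S^n_+}\Big[\frac{\beta Y^k+Z^k+C+rX^k}{1+\beta+r}\Big],\qquad \tilde Y^k=P_{\mathcal B}\Big[\frac{\beta\tilde X^k-Z^k+C+sY^k}{1+\beta+s}\Big],\tag{1.2a}$$

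$$\tilde Z^k=Z^k-\beta(\tilde X^k-\tilde Y^k).\tag{1.2b}$$

Put $\Delta^k=u^k-\tilde u^k=(\Delta^k_X,\Delta^k_Y,\Delta^k_Z)$ and $G=\operatorname{diag}(rI,(\beta+s)I,\beta^{-1}I)$. The new iterate is

$$u^{k+1}=u^k-\alpha_k\Delta^k.\tag{1.3}$$

The *primary method*, which is the proximal alternating directions method [8], takes $\alpha_k=1$. The *extended method* [9] (see also [18]) takes

$$\alpha_k=\gamma\alpha_k^*,\qquad \alpha_k^*=1-\frac{\langle\Delta^k_Y,\Delta^k_Z\rangle}{\|\Delta^k\|_G^2},\qquad\gamma\in(0,2),\tag{1.4}$$

with $\alpha^*_k=1$ if $\|\Delta^k\|_G=0$. A *run* is a sequence generated by either method, with fixed parameters, from a triplet of symmetric matrices. If $r=0$, then $X^k$ plays no role and $\|\cdot\|_G$ is a norm in $(Y,Z)$. The classical alternating directions method is the primary method with $r=s=0$.

The experiments of [9] start from $u^0=(I,I,0)$ and use the data

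$$\mathcal B=\{H\mid H_{jj}=1,\ |H_{ij}|\le0.1\ (i\ne j)\},\qquad C_{jj}\in(0,2),\quad C_{ij}\in(-1,1)\ (i\neq j).\tag{1.5}$$

For random $C$, $r=s=1$, $\beta=10$ and $\gamma=1.5$, both methods reduce the residual by a factor $10^{6}$ in fewer than 100 iterations, for orders up to 1000. Moreover, the objective is strongly convex and $I$ is strictly feasible. One may therefore hope to strengthen the convergence theorem of [9] to linear convergence on (1.5).

We show that this is impossible, and determine which exponents can be guaranteed instead. The matrix error is measured by

$$e_k=\big(\|\tilde X^k-X^*\|^2+\|\tilde Y^k-X^*\|^2+r\|X^k-X^*\|^2+\|Y^k-X^*\|^2\big)^{1/2}.$$

Our main result, Theorem 3.1, concerns any finite list of methods and starting points. For $n\ge48d-12$, it gives a single problem of the form (1.5) on which all these runs satisfy

$$\|Z^k-Z^*\|\asymp k^{-\theta},\qquad e_k\asymp k^{-1/2-\theta},\qquad\min_{i\le k}\|\Delta^i\|_G\asymp k^{-1-\theta},\qquad\theta=\frac1{2^{d+1}-2}.$$

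Here $\asymp$ means that the ratio of the two sides eventually stays between two positive constants.

For the alternating directions method, the general residual bound is $O(k^{-1/2})$ [10]. Faster rates hold under regularity assumptions, some of them with a restriction on the penalty [5], and a linear rate holds under an error bound [7]. That error bound can fail for semidefinite constraints [3], and the local dynamics of slow runs are studied in [12]. The lower bounds in [4] use infinite-dimensional problems, and those in [1] use a problem that depends on the number of iterations. Here the problem is finite-dimensional and stays fixed as $k\to\infty$.

The closest results concern alternating projections for semidefinite feasibility. Using Sturm's error bound [16], Drusvyatskiy, Li and Wolkowicz [6] obtained the upper bound $O(k^{-1/(2^{d+1}-2)})$ for singularity degree $d$. Ochiai, Sekiguchi and Waki [14] gave an example with the exact rate $k^{-1/6}$. We borrow the repeated squaring in the examples of Khachiyan (see [15]) and Sturm. The new steps are to produce it in the multipliers of the strictly feasible problem (1.5), where only $C$ can be chosen, and to force prescribed runs to converge at exactly the resulting rate.

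We use three standard tools. The first is due to Hoffman [11]. The second is a form of Sturm's bound with polyhedral constraints (see also [13]), whose short proof we include.

**Lemma 1.1** *For each real matrix $A$ there is a constant $K$ such that $\operatorname{dist}(x,\{x'\mid Ax'\le b\})\le K\|(Ax-b)_+\|$ for all $x$ and all $b$ for which the set is nonempty.*

**Lemma 1.2** *Let $\mathcal P\subset S^m$ be a polyhedron that meets $S^m_+$. On each bounded subset of $S^m_+$ we have, for some $K$,*

$$\operatorname{dist}(S,\mathcal P\cap S^m_+)\le K\operatorname{dist}(S,\mathcal P)^{2^{1-m}}.$$

*Proof* We use induction on $m$. The case $m=1$ follows from Lemma 1.1. Let $S'\in\mathcal P$ be nearest to $S$, and put $\delta=\|S-S'\|$. If $\mathcal P$ contains some $S_0\succeq\mu I$ with $\mu>0$, then $(\mu S'+\delta S_0)/(\mu+\delta)$ lies in $\mathcal P\cap S^m_+$ and is within $K\delta$ of $S$.

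Otherwise, separation gives a nonzero $W\succeq0$ with $\langle W,\cdot\rangle\le0$ on $\mathcal P$. Let $v$ be a unit eigenvector of $W$ with positive eigenvalue. Then $v^TSv\le K\delta$, and hence $\|Sv\|\le K\sqrt\delta$. Also, $\mathcal P'=\{H\in\mathcal P\mid Hv=0\}$ contains $\mathcal P\cap S^m_+$. The compression of $S$ to $v^\perp$ is semidefinite and within $K\sqrt\delta$ of $S$. By Lemma 1.1, it is within $K\sqrt\delta$ of $\mathcal P'$. The induction hypothesis on $v^\perp$ completes the proof. □

**Lemma 1.3** *If $0\le a_{k+1}\le a_k-\mu a_k^p$ for $k\ge m$, where $a_m\ge 0$, $\mu>0$ and $p\ge2$, then $a_{m+j}\le(\mu j)^{-1/(p-1)}$ for $j\geq1$.*

Indeed, convexity gives $a_{k+1}^{1-p}\ge a_k^{1-p}+(p-1)\mu$ as long as $a_{k+1}>0$.

Section 2 establishes the upper bounds. Section 3 constructs the slow problems of the form (1.5) and proves their exact rates. General boxes are treated in Sect. 4, and Sect. 5 concludes. The letters $c$ and $K$ denote positive constants that may change from line to line.

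## 2 Contraction properties and upper bounds

In this section we assume $\Omega^*\ne\emptyset$. In Sects. 2.1 and 2.2, the constants depend only on the method and its parameters.

### 2.1 The basic inequality

Let $f$ and $g$ be $\frac12\|\cdot-C\|^2$ plus the indicator functions of $S^n_+$ and $\mathcal B$, respectively. Then $\Omega^*$ is the zero set of

$$T(X,Y,Z)=\big(\partial f(X)-Z,\ \partial g(Y)+Z,\ X-Y\big).$$

We need the contraction inequality of [9] with respect to points that need not be solutions.

**Lemma 2.1** *Let $w=(X',Y',Z')$ and $v\in T(w)$. Put $\hat Z^k=\tilde Z^k+\beta\Delta^k_Y$ and $\hat u^k=(\tilde X^k,\tilde Y^k,\hat Z^k)$. Then*

$$\begin{aligned}\|u^{k+1}-w\|_G^2\le{}&\|u^k-w\|_G^2-\alpha_k(2\alpha_k^*-\alpha_k)\|\Delta^k\|_G^2\\&-2\alpha_k\big(\|\tilde X^k-X'\|^2+\|\tilde Y^k-Y'\|^2+\langle v,\hat u^k-w\rangle\big).\end{aligned}\tag{2.1}$$

*Moreover, $c\le\alpha_k\le3$ and $2\alpha_k^*-\alpha_k\ge0$ for all $k$, and $2\alpha_k^*-\alpha_k\ge c$ for $k\ge1$.*

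*Proof* The optimality conditions of (1.2a) are

$$r\Delta^k_X\in\partial f(\tilde X^k)-\hat Z^k,\qquad s\Delta^k_Y\in\partial g(\tilde Y^k)+\tilde Z^k.$$

Together with (1.2b) and (1.4), they give

$$G\Delta^k\in T(\hat u^k),\qquad\langle G\Delta^k,u^k-\hat u^k\rangle=\alpha_k^*\|\Delta^k\|_G^2.\tag{2.2}$$

Since $f$ and $g$ are 1-strongly convex,

$$\langle G\Delta^k-v,\hat u^k-w\rangle\ge\|\tilde X^k-X'\|^2+\|\tilde Y^k-Y'\|^2.$$

Expanding $\|u^k-\alpha_k\Delta^k-w\|_G^2$ now gives (2.1).

By the Cauchy–Schwarz inequality, $|\alpha_k^*-1|\le\frac12\sqrt{\beta/(\beta+s)}$. This proves the remaining assertions, except the last one for the primary method with $s=0$. In that case, for $k\ge1$, we have $-Z^k\in\partial g(Y^k)$ and $-\tilde Z^k\in\partial g(\tilde Y^k)$. Hence $\langle\Delta_Y^k,\Delta_Z^k\rangle\le0$ and $\alpha_k^*\ge1$. □

Since $\Delta^k_Z=\beta(\tilde X^k-\tilde Y^k)$, we have

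$$ce_k\le\|\tilde X^k-X^*\|+\|\Delta^k\|_G\le Ke_k.\tag{2.3}$$

Take $w=u^*\in\Omega^*$ and $v=0$ in (2.1). It follows that $\|u^k-u^*\|_G$ is nonincreasing and

$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-ce_k^2,\qquad k\ge1.\tag{2.4}$$

In particular, $e_k\le K\|u^k-u^*\|_G$ for $k\ge1$.

### 2.2 Bounds independent of the order

**Theorem 2.1** *For every run, every $u^*\in\Omega^*$ and all $m,j\ge1$, we have*

$$e_{m+j}\le\frac{K\|u^m-u^*\|_G}{\sqrt j},\qquad\min_{m+j\le i<m+2j}\|\Delta^i\|_G\le\frac{K\|u^m-u^*\|_G}{j},\tag{2.5}$$

*and*

$$e_m^2\le K\|u^m-u^*\|_G\,\|\Delta^m\|_G.\tag{2.6}$$

*Proof* For $W\in S^n$, put $X(W)=P_{S^n_+}(C+W)$, $Y(W)=P_{\mathcal B}(C-W)$ and $w(W)=(X(W),Y(W),W)$. In terms of the convex conjugates, let

$$D(W)=f^*(W)+g^*(-W)-f^*(Z^*)-g^*(-Z^*).$$

The gradients $\nabla f^*(W)=X(W)$ and $\nabla g^*(-W)=Y(W)$ are 1-Lipschitz. Thus $\nabla D(W)=X(W)-Y(W)$, $(0,0,\nabla D(W))\in T(w(W))$, and

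$$D(W)\ge\tfrac12\|X(W)-X^*\|^2+\tfrac12\|Y(W)-X^*\|^2.\tag{2.7}$$

For a small $\eta>0$, consider the following variant of the Moreau envelope of $D$:

$$V_k=\inf_W\Big\{\|u^k-w(W)\|_G^2+\frac2\eta D(W)\Big\}.$$

We first show that $V_k$ decreases for $k\ge1$. Given $W$, define $W^+$ and $R$ by

$$W^+-W=\eta\alpha_kR,\qquad R=\hat Z^k-W^+.$$

Write $w=w(W)$, $w^+=w(W^+)$ and

$$E=\|\Delta^k\|_G+\|\tilde X^k-X(W^+)\|+\|\tilde Y^k-Y(W^+)\|.$$

By convexity, $-2\alpha_k\langle\nabla D(W^+),R\rangle\le\frac2\eta(D(W)-D(W^+))$. Hence (2.1), applied at $w^+$, gives

$$\|u^{k+1}-w^+\|_G^2+\frac2\eta D(W^+)\le\|u^k-w^+\|_G^2+\frac2\eta D(W)-cE^2.$$

The maps $X(\cdot)$ and $Y(\cdot)$ are nonexpansive, and $\|Z^k-\hat Z^k\|\le K\|\Delta^k\|_G$. Therefore

$$\begin{aligned}\|u^k-w^+\|_G^2-\|u^k-w\|_G^2&\le2\langle u^k-w^+,G(w-w^+)\rangle\\&\le\eta\alpha_k\Big(-\frac2\beta\|R\|^2+KE\|R\|\Big)\le K\eta E^2.\end{aligned}$$

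Fix $\eta$ so small that $K\eta\le c/2$. Adding the two estimates and taking the infimum over $W$, we obtain

$$V_{k+1}\le V_k-c\|\Delta^k\|_G^2.\tag{2.8}$$

In particular, $\|\Delta^k\|_G^2\le KV_k$. By (2.7) and the triangle inequality, $\|Y^k-X^*\|^2\le KV_k$. Since $\|\tilde X^k-Y^k\|\le K\|\Delta^k\|_G$, it follows from (2.3) that

$$e_k^2\le KV_k.\tag{2.9}$$

Next we bound $V_k$ by choosing $W=\hat Z^k$. By (2.2),

$$\tilde X^k=X(\hat Z^k+r\Delta^k_X),\qquad\tilde Y^k=Y(\hat Z^k-(\beta+s)\Delta_Y^k).$$

Thus $\|u^k-w(\hat Z^k)\|_G$ and $\|\nabla D(\hat Z^k)\|$ are at most $K\|\Delta^k\|_G$. Using $D(\hat Z^k)\le\langle\nabla D(\hat Z^k),\hat Z^k-Z^*\rangle$ and $\|\Delta^k\|_G\le K\|u^k-u^*\|_G$, we get

$$V_k\le K\|u^k-u^*\|_G\|\Delta^k\|_G.\tag{2.10}$$

Together with (2.9), this proves (2.6).

For (2.5), we may assume $\|u^m-u^*\|_G>0$. For $k\ge m$, (2.8) and (2.10) give $V_{k+1}\le V_k-cV_k^2/\|u^m-u^*\|_G^2$. By Lemma 1.3,

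$$V_{m+j}\le K\|u^m-u^*\|_G^2/j.$$

The first bound in (2.5) follows from (2.9). The second follows by summing (2.8) over $m+j\le k<m+2j$. □

### 2.3 The multipliers and the bound for a fixed order

Let $N_{\mathcal B}$ denote the normal cone of $\mathcal B$, and define

$$\mathcal P=\{S\in S^n\mid SX^*=0,\ S-2(X^*-C)\in N_{\mathcal B}(X^*)\},\qquad u(S)=(X^*,X^*,X^*-C-S).$$

The set $\mathcal P$ is a polyhedron, and the condition $0\in T(u)$ reads

$$\Omega^*=\{u(S)\mid S\in\mathcal P\cap S^n_+\}.\tag{2.11}$$

Conversely, a feasible matrix $X^*$ is the minimizer of (1.1) if the polyhedron defined from it meets $S^n_+$.

**Lemma 2.2** (a) *For every $S\in\mathcal P$ and $k\ge0$,*

$$\|u^{k+1}-u(S)\|_G^2\le\|u^k-u(S)\|_G^2+2\operatorname{dist}(S,S^n_+)^2.\tag{2.12}$$

(b) *There are $\bar e,K>0$, depending only on $X^*$, $\mathcal B$ and the parameters, with the following property. If $e_k\le\bar e$, then some $\tilde S^k\succeq0$ satisfies*

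$$\|u^k-u(\tilde S^k)\|_G\le Ke_k,\qquad\operatorname{dist}(\tilde S^k,\mathcal P)\le K(1+\|\tilde S^k\|)e_k.$$

*Proof* (a) The positive part $S_+$ of $S$ also satisfies $S_+X^*=0$. Hence $(S-S_+,0,0)\in T(u(S))$. Apply (2.1), and note that

$$\|\tilde X^k-X^*\|^2+\langle S-S_+,\tilde X^k-X^*\rangle\ge-\tfrac14\|S-S_+\|^2.$$

(b) Put $\tilde S^k=\tilde X^k-C-\hat Z^k-r\Delta^k_X$. The first estimate is immediate. By (2.2), we have $\tilde S^k\succeq0$ and $\tilde S^k\tilde X^k=0$, so $\|\tilde S^kX^*\|\le\|\tilde S^k\|e_k$. Again by (2.2),

$$(\beta+s)\Delta^k_Y-\hat Z^k-\tilde Y^k+C\in N_{\mathcal B}(\tilde Y^k).$$

This matrix is within $Ke_k$ of $\tilde S^k-2(X^*-C)$. For small $e_k$, we have $N_{\mathcal B}(\tilde Y^k)\subset N_{\mathcal B}(X^*)$. Lemma 1.1 now gives the second estimate. Its constant is independent of $C$, which enters only the right-hand sides of the system defining $\mathcal P$. □

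**Theorem 2.2** *Let $n\ge2$. Every run converges in $\|\cdot\|_G$ to a point of $\Omega^*$. For a fixed problem, a fixed method and a bounded set of starting points, there is $K$ such that*

$$\operatorname{dist}_G(u^k,\Omega^*)\le Kk^{-1/(2^n-2)},\qquad k\ge1.$$

*Proof* The iterates are uniformly bounded. Lemmas 2.2(b) and 1.2 give $\operatorname{dist}_G(u^k,\Omega^*)\le Ke_k^{1/p}$ with $p=2^{n-1}$ when $e_k\le\bar e$. For $e_k>\bar e$, the same estimate follows from boundedness.

By (2.4), $a_k=\operatorname{dist}_G(u^k,\Omega^*)^2$ satisfies $a_{k+1}\le a_k-ca_k^p$ for $k\ge1$, and Lemma 1.3 gives the rate. Convergence follows from $\|u^l-u^k\|_G\le2\operatorname{dist}_G(u^k,\Omega^*)$ for $l\ge k$. □

## 3 Test problems with exact sublinear rates

In this section $\mathcal B$ is the box in (1.5). We fix $d\ge1$ and $n\ge48d-12$, and put

$$q=2^d,\qquad\theta=\frac1{2q-2}.$$

We construct data matrices $C_{\lambda,\zeta}$ that share one minimizer $X^*$. For $\lambda=0$, the multipliers form a segment. For $\lambda>0$, the multiplier is unique and its position is controlled by $\zeta$. This allows us to place the solution away from the point that a given run first approaches.

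### 3.1 The optimal matrix and the data

Let $\mathbf 1\in R^{12}$ be the vector of ones and $\chi=(1,1,1,-1,-1,-1)^T$. Define

$$A=\frac{12}{11}I_{12}-\frac1{11}\mathbf 1\mathbf 1^T,\qquad M=\begin{pmatrix}\chi\chi^T&\chi\chi^T\\\chi\chi^T&-\chi\chi^T\end{pmatrix},\qquad B=\begin{pmatrix}A&M/10\\M/10&A\end{pmatrix}.$$

We have $M\mathbf 1=0$, and the spectral norm of $M/10$ is $0.6\sqrt2<12/11$. Hence $B\succeq0$, with kernel spanned by $(\mathbf 1,0)$ and $(0,\mathbf 1)$. Let

$$X^*=\operatorname{diag}(A,\underbrace{B,\dots,B}_{2d-1},I_{n-48d+12})\in S^n_+\cap\mathcal B.$$

An off-diagonal bound is active precisely in the blocks $M/10$. Let $\Sigma$ equal $M$ in these blocks and zero elsewhere.

The first $48d-12$ indices form $4d-1$ consecutive groups of twelve. Their indicator vectors are the columns of a matrix $U$ and form a basis of $\ker X^*$. Thus the symmetric solutions of $SX^*=0$ are the matrices $\frac1{10}UQU^T$ with $Q\in S^{4d-1}$. We identify $Q$ with a quadratic form in

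$$x_0,\ a_1,b_1,\ \dots,\ a_{2d-1},b_{2d-1}.$$

Here $x_0$ belongs to the first block $A$, and $(a_j,b_j)$ belongs to the $j$-th copy of $B$.

Let $0\le\lambda\le\frac14$ and $|\zeta|\le\frac1{10}$. Introduce new variables by

$$\begin{aligned}a_{2t-1}&=x_t+p_t,&b_{2t-1}&=x_t+x_{t-1}+p_t',\\a_{2t}&=x_t-p_t,&b_{2t}&=x_t-x_{t-1}+p_t''\qquad(1\le t<d),\\a_{2d-1}&=p_d+\lambda x_{d-1},&b_{2d-1}&=p_d'.\end{aligned}\tag{3.1}$$

This substitution is invertible, and it and its inverse are bounded uniformly in $\lambda$. For $y\in R^{2d-1}$, set

$$Q(y)=\sum_{t=1}^{d-1}(p_t^2+p_t'^2+p_t''^2)+p_d^2+p_d'^2-2\lambda\zeta x_{d-1}p_d'+\sum_{j=1}^{2d-1}y_ja_jb_j.$$

With $Q(y)$ written as a matrix in the original variables, define

$$S(y)=\tfrac1{10}UQ(y)U^T,\qquad C_{\lambda,\zeta}=X^*+\tfrac12\big(\Sigma-S(0)\big).\tag{3.2}$$

In the original variables, the sum of squares in $Q(0)$ has diagonal entries at most 2. Hence every entry of $Q(0)$ has modulus less than 3. The diagonal entries of $C_{\lambda,\zeta}$ therefore lie in $[0.85,1.15]$, and the others have modulus at most $0.75$. So $C_{\lambda,\zeta}$ satisfies (1.5). It is continuous in $\lambda$, and $C_0:=C_{0,\zeta}$ does not depend on $\zeta$.

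**Lemma 3.1** *For $C=C_{\lambda,\zeta}$, we have $\mathcal P=\{S(y)\mid\|y\|_\infty\le20\}$.*

*Proof* A matrix $S=\frac1{10}UQU^T$ belongs to $\mathcal P$ if and only if $S-S(0)+\Sigma\in N_{\mathcal B}(X^*)$. The matrix $S-S(0)$ is constant on each block determined by two groups, equal or distinct. Every such block, other than the blocks $M/10$, contains an inactive off-diagonal position, so its value must be zero. This means that $Q=Q(y)$ for some $y$.

In the blocks $M/10$ of the $j$-th copy of $B$, the value is $y_j/20$. Both signs occur in $M$, so the remaining conditions are $1\pm y_j/20\ge0$. □

### 3.2 Exact and approximate multipliers

Write $y_{2t-1}=\sigma_t+\omega_t$ and $y_{2t}=\sigma_t-\omega_t$ for $1\le t<d$, and $y_{2d-1}=2z$. We also denote $S(y)$ by $S(\sigma,\omega,z)$. Substituting (3.1), we find $Q(y)=Q_1+\dots+Q_d$, where

$$\begin{aligned}Q_t={}&p_t^2+p_t'^2+p_t''^2+\sigma_t\big[2x_t^2+2x_{t-1}p_t+x_t(p_t'+p_t'')+p_t(p_t'-p_t'')\big]\\&+\omega_t\big[2x_{t-1}x_t+x_t(p_t'-p_t'')+p_t(2x_t+p_t'+p_t'')\big]\qquad(t<d),\\Q_d={}&p_d^2+p_d'^2+2zp_dp_d'+2\lambda(z-\zeta)x_{d-1}p_d'.\end{aligned}\tag{3.3}$$

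Until the end of the proof of Lemma 3.3, all constants are independent of $\lambda$ and $\zeta$.

**Lemma 3.2** (a) *If $S(y)\in\mathcal P$ and $\delta=\operatorname{dist}(S(y),S^n_+)$, then*

$$\|\sigma\|+\|\omega\|\le K\delta^{2/q},\qquad\lambda|z-\zeta|\le K\delta^{1/q}.$$

(b) *For $|\tau|\le\frac45$, there is $S_\tau=S(\sigma,0,\zeta+\tau)\in\mathcal P$ such that*

$$\|\sigma\|\le K(\lambda\tau)^2,\qquad\operatorname{dist}(S_\tau,S^n_+)\le K|\lambda\tau|^q.$$

*Proof* (a) In the new variables, $Q(y)+K\delta I$ is semidefinite and has bounded entries. Its diagonal entry for $x_{t-1}$ is $2\sigma_{t-1}+K\delta$, where $\sigma_0=0$. By (3.3), for $t<d$ the same row contains $\sigma_t$ in column $p_t$ and $\omega_t$ in column $x_t$. For $t=d$, it contains $\lambda(z-\zeta)$ in column $p_d'$. The $2\times2$ principal minors give

$$\sigma_t^2+\omega_t^2\le K(|\sigma_{t-1}|+\delta)\quad(t<d),\qquad\lambda^2(z-\zeta)^2\le K(|\sigma_{d-1}|+\delta).$$

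Since $\delta$ is bounded, induction yields $|\sigma_t|+|\omega_t|\le K\delta^{2^{-t}}$. Both assertions follow.

(b) Here $|z|\le0.9$, so

$$Q_d\ge\tfrac16p_d'^2+2\lambda\tau x_{d-1}p_d'\ge-6\lambda^2\tau^2x_{d-1}^2.$$

For $t<d$, $\omega_t=0$ and $0\le\sigma_t\le\frac12$, Young's inequality gives

$$Q_t\ge(1-\sigma_t)(p_t^2+p_t'^2+p_t''^2)+\sigma_tx_t^2+2\sigma_tx_{t-1}p_t\ge\sigma_tx_t^2-2\sigma_t^2x_{t-1}^2.$$

Choose $\sigma_t=\frac12(12\lambda^2\tau^2)^{2^{d-1-t}}$ for $1\le t<d$. These numbers lie in $[0,\frac12]$, and the estimates telescope to

$$Q(y)\ge-\tfrac12(12\lambda^2\tau^2)^{q/2}x_0^2.$$

This proves both bounds, and $S_\tau\in\mathcal P$ by Lemma 3.1. □

By (3.3), $S(0,0,\zeta)\succeq0$. Thus $X^*$ is the minimizer for every $C_{\lambda,\zeta}$. Lemma 3.2(a) with $\delta=0$, together with (3.3), shows that

$$\mathcal P\cap S^n_+=\begin{cases}\{S(0,0,z)\mid|z|\le1\},&\lambda=0,\\\{S(0,0,\zeta)\},&\lambda>0.\end{cases}\tag{3.4}$$

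### 3.3 The exact rates

Fix a method and its parameters. Put $u^*=u(S(0,0,\zeta))$, and let $\nu$ be the derivative of $u(S(\sigma,\omega,z))$ with respect to $z$. This is a fixed nonzero vector in the $Z$-component. We normalize the distances by

$$|u|=\|u\|_G/\|\nu\|_G,\qquad\rho_k=|u^k-u^*|.$$

Suppose that $\rho_k\le\frac65$ and $e_k\le\bar e$. Then the matrix $\tilde S^k$ in Lemma 2.2(b) is uniformly bounded. Hence some $S(y)\in\mathcal P$ satisfies $|u^k-u(S(y))|\le Ke_k$ and $\operatorname{dist}(S(y),S^n_+)\le Ke_k$. Lemma 3.2(a) gives

$$\min_{\tau\in R}|u^k-u^*-\tau\nu|\le Ke_k^{2/q},\qquad\lambda\rho_k\le Ke_k^{1/q}.\tag{3.5}$$

Call an index $k\ge1$ *aligned* if, for one choice of sign,

$$0<\rho_k\le\tfrac65,\qquad|u^k-u^*\mp\rho_k\nu|\le\tfrac1{20}\rho_k.\tag{3.6}$$

The next lemma shows that one aligned index slows down the entire remainder of a run.

**Lemma 3.3** *There is $\lambda_0>0$ with the following property. If $0<\lambda\le\lambda_0$ and a run on $C_{\lambda,\zeta}$ has an aligned index, then $\rho_k\ge ck^{-\theta}$ for all large $k$.*

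*Proof* Let $k$ be aligned and write $\rho=\rho_k$. Take $\tau=\pm\frac23\rho$ in the direction given by (3.6), and put $w=u(S_\tau)$. By Lemma 3.2(b), for small $\lambda_0$,

$$|w-u^*-\tau\nu|\le K(\lambda\rho)^2\le\rho/60.$$

Consequently $|u^k-w|\le0.4\rho$ and $|w-u^*|\ge0.65\rho$. By (2.12),

$$|u^{k+j}-w|^2\le0.16\rho^2+Kj(\lambda\rho)^{2q}.$$

Choose $c_1>0$ so small that the right-hand side is at most $0.25\rho^2$ for $j\le2J$, where

$$J=\lfloor c_1\rho^2(\lambda\rho)^{-2q}\rfloor.$$

Since $\rho\le\frac65$, decreasing $\lambda_0$ ensures $J\ge1$, and hence $J\ge\frac12c_1\rho^2(\lambda\rho)^{-2q}$. The triangle inequality gives

$$\rho_{k+j}\ge0.15\rho\ge\rho/7,\qquad0\le j\le2J.$$

Summing (2.4), we find $k'\in[k+J,k+2J)$ with

$$e_{k'}^2\le K\rho^2/J\le K(\lambda\rho)^{2q}.$$

For small $\lambda_0$, (3.5) applies at $k'$. It shows that the distance from $u^{k'}-u^*$ to the line spanned by $\nu$ is at most $K(\lambda\rho)^2\le\rho_{k'}/40$. The distance to one of the points $\pm\rho_{k'}\nu$ is at most twice as large. Thus $k'$ is aligned.

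None of the restrictions on $\lambda_0$ depends on $\rho\in(0,\frac65]$. Repeating the argument gives aligned indices $k_0<k_1<\cdots$ such that

$$k_{i+1}-k_i\ge c\rho_{k_i}^{2-2q},\qquad\rho_{k_{i+1}}\ge\rho_{k_i}/7.$$

For $k_{i+1}\le k<k_{i+2}$, we have $k\ge c\rho_{k_i}^{2-2q}$ and $\rho_k\ge\rho_{k_i}/49$. The assertion follows. □

**Theorem 3.1** *Let $d\ge1$, $n\ge48d-12$ and $\theta=1/(2^{d+1}-2)$. Prescribe finitely many primary or extended methods, each with its parameters and starting point. There is a rational matrix $C$ satisfying (1.5) for which $\Omega^*$ is a single point $(X^*,X^*,Z^*)$ and every one of the resulting runs satisfies*

$$\|Z^k-Z^*\|\asymp k^{-\theta},\qquad e_k\asymp k^{-1/2-\theta},\qquad\min_{i\le k}\|\Delta^i\|_G\asymp k^{-1-\theta}.\tag{3.7}$$

*The implied constants may depend on $C$ and on the run.*

*Proof* First apply the prescribed methods to $C_0$. By Theorem 2.2 and (3.4), each run converges to $u(S(0,0,z^\infty))$ for some $z^\infty\in[-1,1]$. Choose a rational $\zeta\in[-0.1,0.1]$ different from these finitely many numbers. For each run,

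$$u^k-u^*\to(z^\infty-\zeta)\nu,\qquad0<|z^\infty-\zeta|\le1.1.$$

Hence there is an index $k_0\ge1$ at which all the runs satisfy (3.6) with strict inequalities.

The vector $\Delta^k$ is continuous in $(u^k,C)$. The step length is bounded, and it is continuous wherever $\|\Delta^k\|_G\ne0$. Thus each iteration is continuous in $(u^k,C)$ with respect to $\|\cdot\|_G$. Both $u^{k_0}$ and $u^*$ therefore depend continuously on $\lambda$.

Fix a rational $\lambda>0$ so small that, for all the runs on $C=C_{\lambda,\zeta}$, the index $k_0$ is aligned and Lemma 3.3 applies. From now on, the constants may depend on $\lambda$. The solution is unique by (3.4), and Lemma 3.3 gives $\rho_k\ge ck^{-\theta}$.

Since $e_k\to0$, (3.5) gives $e_k\ge c\rho_k^q$ for large $k$. By (2.4), $\rho_{k+1}^2\le\rho_k^2-c\rho_k^{2q}$. Lemma 1.3 now shows that $\rho_k\asymp k^{-\theta}$.

Note that $q\theta=\frac12+\theta$ and $(2q-1)\theta=1+\theta$. Using (2.6), we get, for large $k$,

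$$e_k\ge ck^{-1/2-\theta},\qquad\|\Delta^k\|_G\ge ce_k^2/\rho_k\ge ck^{-1-\theta}.$$

No earlier residual is zero, since the run would then be stationary. The matching upper bounds follow from (2.5), with $m$ and $j$ proportional to $k$. Finally, $e_k=o(\rho_k)$ implies $\|Z^k-Z^*\|\asymp\rho_k$. □

*Remark 3.1* Since $\theta\to0$ as $d\to\infty$, neither exponent in Theorem 2.1 can be increased. This holds even for the family (1.5), the starting point $(I,I,0)$, and constants that are allowed to depend on the problem.

### 3.4 Consequences for the stopping criterion

In [9], a run stops at the first index $k_\varepsilon$ with $\|\Delta^k\|_\infty\le\varepsilon\|\Delta^0\|_\infty$, where $\|\cdot\|_\infty$ is the largest modulus of an entry.

**Corollary 3.1** *For each run in Theorem 3.1 with $r>0$, as $\varepsilon\to0$,*

$$k_\varepsilon\asymp\varepsilon^{-\frac{2q-2}{2q-1}},\qquad\|\tilde X^{k_\varepsilon}-X^*\|\asymp\varepsilon^{\frac q{2q-1}},\qquad\|Z^{k_\varepsilon}-Z^*\|\asymp\varepsilon^{\frac1{2q-1}}.$$

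*Proof* The norms $\|\cdot\|_\infty$ and $\|\cdot\|_G$ are equivalent, so (3.7) gives $k_\varepsilon\asymp\varepsilon^{-1/(1+\theta)}$. Substitute this into the other two relations. At the stopping index, $\|\Delta^k\|_G=O(\varepsilon)=o(e_k)$, so (2.3) gives $\|\tilde X^k-X^*\|\asymp e_k$. □

Thus, for large $d$, the methods take almost $1/\varepsilon$ iterations and return a matrix whose error is almost $\sqrt\varepsilon$. The same $C$ serves both methods, so on these problems the extension saves at most a bounded factor as $\varepsilon\to0$. Table 1 lists the exponents for the orders used in [9].

**Table 1** Exponents given by Theorem 3.1 and Corollary 3.1

| $n$ | $d$ | $\theta$ | Power of $1/\varepsilon$ in $k_\varepsilon$ | Power of $\varepsilon$ in the final matrix error |
|---|---|---|---|---|
| 100 | 2 | $1/6$ | $6/7$ | $4/7$ |
| 200 | 4 | $1/30$ | $30/31$ | $16/31$ |
| 500 | 10 | $1/2046$ | $2046/2047$ | $1024/2047$ |
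| 1000 | 21 | $1/(2^{22}-2)$ | $1-1/(2^{22}-1)$ | $2^{21}/(2^{22}-1)$ |

## 4 The worst-case exponent for general boxes

The preceding construction spends 48 rows on each doubling of $q$. If the box may also be chosen, one row is enough. We use a semidefinite completion problem in which each step forces one more linear relation. This idea comes from the work on iterated rigidity and singularity degree in [2, 17].

**Theorem 4.1** *For every $n\ge4$, there is a problem (1.1) with a positive definite feasible matrix and $\Omega^*=\{u^*\}$ such that every primary or extended method satisfies, for some $c>0$,*

$$\sup_{\|u^0-u^*\|\le1}\|u^k-u^*\|_G\ge ck^{-1/(2^{n-2}-2)},\qquad k\ge1.$$

*Proof* Put $d=n-3$ and $q=2^d$, and index the rows by $-2,-1,0,\dots,d$. Let $h(t)=-1$ for odd $t$ and $h(t)=-2$ for even $t$. Choose an orthonormal basis $a_{-2},a_{-1},a_0$ of $R^3$, and set

$$a_t=a_{t-1}+a_{h(t)},\qquad1\le t\le d.$$

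Let $S^*$ be the Gram matrix of these $n$ vectors. Let $\mathcal E$ be the symmetric set of positions consisting of the diagonal, the pairs within $\{-2,-1,0\}$, and the pairs $\{t,t-1\}$ and $\{t,h(t)\}$ for $1\le t\le d$. Define

$$\mathcal B=\{H\mid|H_{ij}|\le1\text{ on }\mathcal E,\ H_{ij}=0\text{ elsewhere}\},\qquad C=-S^*/2.$$

Then $I/2$ is feasible, $X^*=0$, and $\mathcal P$ consists of the matrices that agree with $S^*$ on $\mathcal E$.

Suppose that $S\in\mathcal P\cap S^n_+$ agrees with $S^*$ on the principal submatrix with indices less than $t$. Its quadratic form then vanishes at the vector with entries $1,1,-1$ in positions $t-1,h(t),t$. This vector lies in $\ker S$, so the agreement extends to index $t$. By induction, $\mathcal P\cap S^n_+=\{S^*\}$.

We now construct approximate multipliers. For small $\delta>0$, put

$$b_{-2}=a_{-2},\qquad b_{-1}=a_{-1},\qquad b_0=\sqrt{1-\delta^2}\,a_0+\delta a_{-1}.$$

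We choose $b_1,\dots,b_d$ so that all the prescribed inner products involving them are exact and, as $\delta\to0$,

$$\|b_{t-1}-a_{t-1}\|\asymp\kappa_t:=\langle b_{t-1}-a_{t-1},a_{h(t)}\rangle\asymp\delta^{2^{1-t}},\qquad1\le t\le d+1.\tag{4.1}$$

This holds for $t=1$. Assume it for some $t\le d$. Let $\pi$ be the vector in the plane spanned by $b_{t-1}$ and $a_{h(t)}$ whose inner products with them are $S^*_{t,t-1}$ and $S^*_{t,h(t)}$. Then $\pi=a_t+O(\kappa_t)$.

The Gram matrix of $(a_{t-1},a_{h(t)},a_t)$ has rank two and kernel vector $(1,1,-1)$. The required Gram matrix of $(b_{t-1},a_{h(t)},b_t)$ differs from it by $\kappa_t$ in positions $(1,2)$ and $(2,1)$. Its smallest eigenvalue is therefore $\frac23\kappa_t+O(\kappa_t^2)$. Hence its Schur complement $\|a_t\|^2-\|\pi\|^2$ is positive and of order $\kappa_t$. Set

$$b_t=\pi+(\|a_t\|^2-\|\pi\|^2)^{1/2}v,$$

where $v$ is a unit normal to the plane. The vectors $a_{t-1},a_{-1},a_{-2}$ are independent, so the sign of $v$ can be chosen to give $\langle v,a_{h(t+1)}\rangle\ge c$. This proves (4.1) for $t+1$.

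The Gram matrix of the $b_i$ agrees with $S^*$ on $\mathcal E$, except at the pair $\{-1,0\}$. Correcting that pair gives $S_\delta\in\mathcal P$ with

$$\operatorname{dist}(S_\delta,S^n_+)\le\sqrt2\,\delta,\qquad\|S_\delta-S^*\|\asymp\delta^{1/q}.$$

Start from $u^0=u(S_\delta)$. By (2.12),

$$\|u^k-u^*\|_G\ge c\delta^{1/q}-2\delta\sqrt k.$$

Taking $\delta=c_2k^{-q/(2q-2)}$ with a sufficiently small $c_2>0$ proves the theorem, since $2q-2=2^{n-2}-2$. □

## 5 Concluding remarks

Strong convexity and strict feasibility do not give linear convergence of the primary or extended method on the test family of [9]. The best exponents valid for all orders are $1/2$ for the matrix error and $1$ for the smallest residual. For the multipliers, no positive exponent is valid for all orders. For general boxes, Theorems 2.2 and 4.1 place the best uniform exponent for the distance to the solution set between $1/(2^n-2)$ and $1/(2^{n-2}-2)$.

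These are worst-case and asymptotic statements. The matrix in Theorem 3.1 is degenerate and depends on the prescribed finite list of runs, so there is no conflict with the fast convergence observed for random data. In Theorem 4.1, the starting point depends on $k$. For the particular box (1.5), we have shown that the worst-case multiplier exponent is $2^{-\Theta(n)}$, but the constant in this estimate remains undetermined.
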